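# A Short Proof of the Frieze–Kannan–Vempala Theorem on Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

Frieze, Kannan and Vempala showed that, given length-squared sampling access to an $m\times n$ matrix $A$, one can describe a rank $k$ approximation whose squared Frobenius error is within $\varepsilon\|A\|_F^2$ of the optimum, in time independent of $m$ and $n$. The hard part of their proof is to show that certain approximate singular vectors behave like an orthonormal set. We avoid this step by adding a small shift to the numbers that normalize the vectors. The vectors then form a matrix of norm at most one, and the error bound follows in a few lines, one vector at a time. The sampling assumptions and the form of the output are unchanged. The side of the sampled submatrix drops from $O(\max\{k^4\varepsilon^{-3},k^2\varepsilon^{-4}\})$ to $O(k^2\varepsilon^{-2})$.

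Key Words and Phrases: Low-rank approximation, length-squared sampling, constant-time algorithms

## 1. INTRODUCTION

A large data matrix is often summarized by one of small rank. Given a real $m\times n$ matrix $A$ and an integer $k$, one seeks a matrix $D$ of rank at most $k$ that minimizes $\|A-D\|_F^2$, the sum of the squared entries of $A-D$. The Singular Value Decomposition (SVD) solves this problem, but it reads all of $A$. In [Frieze et al. 2004] it was shown that an approximate solution can be described in constant time, if large entries of $A$ can be sampled preferentially. We give a short proof of that result, in the following slightly stronger form.

**THEOREM 1.** *Let $A$ be an $m\times n$ matrix satisfying Assumptions 1 and 2 below. A randomized algorithm, given $k,\varepsilon,\delta$, outputs the description of a matrix $D^*$ of rank at most $k$ such that, with probability at least $1-\delta$,*

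$$\|A-D^*\|_F^2\le\min_{\operatorname{rank}(D)\le k}\|A-D\|_F^2+\varepsilon\|A\|_F^2 .$$

*Its running time is polynomial in $k,1/\varepsilon,\log(1/\delta)$ and does not depend on $m$ or $n$. Its main computation is the SVD of one rescaled random $p\times p$ submatrix, where $p=O(k^2/\varepsilon^2)$. Writing out $D^*$ from the description takes $O(kmn)$ time.*

The sampling scheme is that of Frieze, Kannan and Vempala. A rescaled sample $S$ of rows of $A$ has $S^TS\approx A^TA$, and a rescaled sample $W$ of columns of $S$ has $WW^T\approx SS^T$. Let $u_1,\dots,u_k$ be the top eigenvectors of the small matrix $WW^T$, with eigenvalues $\lambda_t$. Their algorithm uses the vectors $v_t=S^Tu_t/\sqrt{\lambda_t}$ in place of the right singular vectors of $A$. These are not orthonormal, and orthonormalizing them exactly would take time linear in $n$. So those with small $\lambda_t$ are discarded, and the analysis has to control the lengths and pairwise interactions of the rest.

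Our observation is that approximate orthonormality is more than one needs. It is enough that the matrix $V$ with columns $v_t$ be a *contraction*, meaning that $|Vx|\le|x|$ for all $x$. This is automatic if we divide by $\sqrt{\lambda_t+\tau}$, where $\tau$ bounds the sampling error. The outcome is the following deterministic statement, in which $\|\cdot\|$ is the operator norm.

**THEOREM 2.** *Let $A,S,W$ be matrices of sizes $m\times n$, $p\times n$, $p\times p$. Let $k\le\min\{n,p\}$ and $\tau>0$, and suppose that*

$$\|A^TA-S^TS\|\le\tau\qquad\text{and}\qquad\|SS^T-WW^T\|\le\tau. \tag{1}$$

*Let $u_1,\dots,u_k$ be orthonormal eigenvectors of $WW^T$ for its $k$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_k$, and let $V$ be the $n\times k$ matrix with columns*

$$v_t=\frac{S^Tu_t}{\sqrt{\lambda_t+\tau}} .$$

*Then*

$$\|A-AVV^T\|_F^2\le\min_{\operatorname{rank}(D)\le k}\|A-D\|_F^2+6k\tau .$$

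We prove Theorem 2 in Section 3 and state the algorithm in Section 4. In Section 5, one variance computation gives Theorem 1 with success probability $3/4$. This is the case proved in [Frieze et al. 2004], where general $\delta$ is left to standard methods. For completeness, Section 5.1 supplies that step as well. Section 6 compares the proof with earlier ones.

We write $M^{(i)}$ and $M_{(j)}$ for row $i$ and column $j$ of a matrix $M$, and $|x|$ for Euclidean length. We may assume that $A\ne0$, $1\le k\le\min\{m,n\}$, $\varepsilon\le1$ and $\delta\le1/4$.

### 1.1 Sampling assumptions

The model is that of [Frieze et al. 2004]. A constant $0<c\le1$ is given.

*Assumption 1.* We can draw a row index $i$ with known probability $P_i\ge c\,|A^{(i)}|^2/\|A\|_F^2$.

*Assumption 2.* Given $i$, we can draw a column index $j$ with known probability $Q_{j|i}$, where $P_iQ_{j|i}\ge c\,A_{ij}^2/\|A\|_F^2$.

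Drawing an index, looking up a probability or an entry, and performing an arithmetic operation each take unit time. The SVD of a $p\times p$ matrix takes $O(p^3)$ time. Put $L=\|A\|_F^2/c$, a number that the algorithm need not know. The assumptions then read

$$|A^{(i)}|^2\le LP_i,\qquad A_{ij}^2\le LP_iQ_{j|i}. \tag{2}$$

When $c=1$, the original algorithm can scale by the row lengths instead of using the probabilities, and so can ours. In that case $Q_{j|i}=A_{ij}^2/|A^{(i)}|^2$, and multiplying every $P_i$ in our formulas by a common factor does not change $V$.

## 2. THE SINGULAR VALUE DECOMPOSITION

Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $A^TA$. We use two textbook results [Golub and Van Loan 1989]. The Eckart–Young theorem states that

$$\min_{\operatorname{rank}(D)\le k}\|A-D\|_F^2=\|A\|_F^2-\sum_{t=1}^k\sigma_t^2. \tag{3}$$

Weyl's inequality states that the $t$th largest eigenvalues of two symmetric matrices $X$ and $Y$ differ by at most $\|X-Y\|$. Since $S^TS$ and $SS^T$ have the same nonzero eigenvalues, applying it twice shows that (1) implies

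$$|\lambda_t-\sigma_t^2|\le2\tau\qquad(1\le t\le k). \tag{4}$$

Recall also that $\|M^T\|=\|M\|\le\|M\|_F$ and $\|MN\|_F\le\|M\|_F\|N\|$.

## 3. A SMALL SHIFT GIVES A GOOD APPROXIMATION

This section proves Theorem 2. Put $\rho_t=\sqrt{\lambda_t+\tau}$, so that $\rho_tv_t=S^Tu_t$.

We first check that $V$ is a contraction. Given $x\in\mathbb R^k$, let $y=\sum_tx_tu_t/\rho_t$. Then $Vx=S^Ty$, and by (1),

$$|Vx|^2=y^TSS^Ty\le y^T(WW^T+\tau I)y=|x|^2 .$$

Hence $|v_t|\le1$ and $\|AVV^T\|_F\le\|AV\|_F$. Expanding the square gives

$$\|A-AVV^T\|_F^2=\|A\|_F^2-2\|AV\|_F^2+\|AVV^T\|_F^2\le\|A\|_F^2-\sum_{t=1}^k|Av_t|^2. \tag{5}$$

Next we bound each $|Av_t|^2$ from below. Since $\rho_tu_t^TSv_t=|S^Tu_t|^2$,

$$0\le|Sv_t-\rho_tu_t|^2=|Sv_t|^2-2|S^Tu_t|^2+\lambda_t+\tau .$$

By (1) we have $|S^Tu_t|^2\ge\lambda_t-\tau$, and therefore $|Sv_t|^2\ge\lambda_t-3\tau$. Using (1) with $|v_t|\le1$, and then (4),

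$$|Av_t|^2\ge|Sv_t|^2-\tau\ge\lambda_t-4\tau\ge\sigma_t^2-6\tau .$$

Substituting this in (5) and comparing with (3) proves the theorem. □

## 4. SAMPLING ALGORITHM

The algorithm produces $S$, $W$ and $\tau$ for use in Theorem 2. Steps 1 and 2 are taken from [Frieze et al. 2004].

**Algorithm**

Input: $A$, $k$ and $\varepsilon$. Set $p=\lceil(40k/(c\varepsilon))^2\rceil$.

1. (**Sample rows**) Draw $i_1,\dots,i_p$ independently from $P$. These define the $p\times n$ matrix $S$ with rows $A^{(i_a)}/\sqrt{pP_{i_a}}$.

2. (**Sample columns**) Draw $j_1,\dots,j_p$ independently from the distribution
$$P'_j=\frac1p\sum_{a=1}^pQ_{j|i_a}.$$
Form the $p\times p$ matrix $W$ with columns $S_{(j_b)}/\sqrt{pP'_{j_b}}$.

3. (**Choose the shift**) Draw $p$ independent positions $(i,j)$ with probabilities $P_iQ_{j|i}$, and let $F$ be the average of the values $A_{ij}^2/(P_iQ_{j|i})$. Set $\tau=\varepsilon F/(8k)$. If $F=0$, return $D^*=0$.

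4. (**Compute SVD**) Find the top $k$ left singular vectors $u_t$ of $W$ and their squared singular values $\lambda_t$.

Output $i_1,\dots,i_p$ and the $k$ vectors $z_t=u_t/\sqrt{\lambda_t+\tau}\in\mathbb R^p$. They describe
$$D^*=A\sum_{t=1}^kv_tv_t^T=AVV^T,\qquad v_t=S^Tz_t .$$

The matrix $S$ is never written out. To draw from $P'$, choose $a$ uniformly and then draw $j$ from $Q_{\cdot|i_a}$. Each $P'_{j_b}$ can be evaluated in $O(p)$ time, so Steps 1–3 take $O(p^2)$ time. Step 4 takes $O(p^3)$ time.

The description has the same form as the original one, and $D^*$ has rank at most $k$. If the coefficients of repeated rows are merged before output, each $v_t$ is a combination of at most $m$ rows of $A$. So $V$, $AV$ and $(AV)V^T$ can each be computed in $O(kmn)$ time.

## 5. ANALYSIS

We need one probabilistic fact. It is essentially Lemma 2 of [Frieze et al. 2004], and we include the proof.

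**LEMMA 1.** *Let $q$ be a probability distribution on the rows of a matrix $M$, with $|M^{(i)}|^2\le Lq_i$ for all $i$. Let $N$ have $p$ independent rows, each equal to $M^{(i)}/\sqrt{pq_i}$ with probability $q_i$. Then*

$$\mathbf E\,\|M^TM-N^TN\|_F^2\le L^2/p .$$

**Proof.** The matrix $N^TN$ is the average of $p$ independent copies of $Y=(M^{(i)})^TM^{(i)}/q_i$, with $i$ drawn from $q$. Rows with $q_i=0$ vanish, so $\mathbf EY=M^TM$. Also $\|Y\|_F=|M^{(i)}|^2/q_i\le L$. The expectation in the lemma is the sum of the variances of the entries of $N^TN$, which is at most $\mathbf E\|Y\|_F^2/p\le L^2/p$. □

**Proof of Theorem 1.** By (2), Lemma 1 applies to the rows of $A$ in Step 1. It applies to the rows of $S^T$ in Step 2, because for every outcome of Step 1,

$$|S_{(j)}|^2=\sum_{a=1}^p\frac{A_{i_aj}^2}{pP_{i_a}}\le\frac Lp\sum_{a=1}^pQ_{j|i_a}=LP'_j. \tag{6}$$

By (2) again, it applies in Step 3 to the $mn\times1$ matrix $M$ that lists the entries of $A$. There $M^TM=\|A\|_F^2$ and $N^TN=F$.

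Let $\eta=4L/\sqrt p$. By Markov's inequality, each of the bounds

$$\|A^TA-S^TS\|_F\le\eta,\qquad\|SS^T-WW^T\|_F\le\eta,\qquad\bigl|F-\|A\|_F^2\bigr|\le\eta \tag{7}$$

fails with probability at most $1/16$. Suppose all three hold. Our choice of $p$ gives $\eta\le\varepsilon\|A\|_F^2/(10k)$, so $F/\|A\|_F^2$ lies between $0.9$ and $1.1$. Therefore

$$\eta\le\frac{\varepsilon\|A\|_F^2}{10k}\le\tau\le\frac{\varepsilon\|A\|_F^2}{6k}.$$

Thus (1) holds, and Theorem 2 gives the required error bound with probability at least $13/16>3/4$. Section 5.1 shows how to make (7) hold with probability $1-\delta$, which completes the proof. □

Under (7), it also follows from (3) and (4) that $F-\sum_{t\le k}\lambda_t$ is within $\eta+2k\tau\le\varepsilon\|A\|_F^2$ of the optimal squared error. This recovers the constant-time test for whether $A$ has a good rank $k$ approximation.

### 5.1 Reducing the failure probability

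To keep $p$ independent of $\delta$, we draw several candidates for $S$ and for $W$ and test them. We use the usual median trick. If each of $r$ independent estimates ($r$ odd) misses an interval with probability at most $1/8$, then their median misses it with probability at most $2^r8^{-r/2}=2^{-r/2}$.

Call a matrix $M$ *accessible* if we can read its entries and draw a position $(i,j)$ with a known probability $\pi_{ij}\ge M_{ij}^2/L$. This implies that $\|M\|_F^2\le L$ and that $M^T$ is accessible. All three of our matrices are accessible:

- For $A$, take $\pi_{ij}=P_iQ_{j|i}$ and use (2).
- For $S$, take $\pi_{aj}=Q_{j|i_a}/p$ and use (2).
- The matrix $W$ is stored explicitly, and $\|W\|_F^2\le L$ by (6). Sample its entries in proportion to their squares (uniformly if $W=0$).

**LEMMA 2.** *Let $M$ and $N$ be accessible matrices with the same number of columns. With $O(rp^2)$ draws we can estimate $\|M^TM-N^TN\|_F^2$ to within $7L^2/p$, with failure probability at most $2^{-r/2}$.*

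**Proof.** Draw $(i,j)$ from $M$ and, independently, $(a,b)$ from $N$, with probabilities $\pi_{ij}$ and $\pi'_{ab}$. Let

$$Z_{MN}=\frac{M_{ij}M_{ib}N_{aj}N_{ab}}{\pi_{ij}\pi'_{ab}} .$$

Then

$$\mathbf EZ_{MN}=\operatorname{Tr}(M^TMN^TN),\qquad\mathbf EZ_{MN}^2\le L^2\sum_{i,j,a,b}M_{ib}^2N_{aj}^2\le L^4 .$$

So $Z_{MM}-2Z_{MN}+Z_{NN}$, with independent terms, has mean $\|M^TM-N^TN\|_F^2$ and variance at most $6L^4$. By Chebyshev's inequality, an average of $p^2$ copies errs by more than $7L^2/p$ with probability at most $6/49<1/8$. Take the median of $r$ such averages. □

Now run Step 1 independently $r$ times, and keep the $S$ for which the estimate of $\|A^TA-S^TS\|_F^2$ is smallest. By Lemma 1 and Markov's inequality, some candidate has true value at most $2L^2/p$, except with probability $2^{-r}$. If also all $r$ estimates are accurate, the chosen $S$ has true value at most $(2+7+7)L^2/p=\eta^2$.

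With this $S$ fixed, choose $W$ in the same way from $r$ runs of Step 2, applying Lemma 2 to $S^T$ and $W^T$. In Step 3, let $F$ be the median of $r$ independent averages. Then (7) fails with probability at most

$$2\,(2^{-r}+r2^{-r/2})+2^{-r/2},$$

which is at most $\delta$ for some $r=O(\log(1/\delta))$. Step 4 is still performed once. A draw from $W$ costs $O(\log p)$ by binary search, so the total time is $O(p^3+r^2p^2\log p)$.

## 6. RECENT WORK

The proof in [Frieze et al. 2004] combines the variance computation of Lemma 1 with four further ingredients:

- an existence theorem for good approximations in the span of sampled rows (their Theorem 2);
- concentration of $\|S\|_F$ and $\|W\|_F$ (their Lemma 1);
- a perturbation bound for non-orthogonal families of vectors (their Lemma 3);
- estimates of lengths and cross terms for the vectors that survive a filter (their Claims 1 and 2).

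Here Section 3 and the norm estimate in Step 3 replace all four. There is no filter, and no inner product between distinct $v_t$ is ever estimated.

The closest later proof we know is the analysis of the ConstantTimeSVD algorithm in [Drineas et al. 2006], which uses $O(k^2/\varepsilon^4)$ rows and columns for fixed $\delta$. It keeps the filter and bounds how far the surviving vectors are from being orthonormal. The use of eigenvalue perturbation to compare a matrix with its sample, as in (4), comes from that paper and from [Drineas et al. 2004]. Both also give short analyses of a one-stage algorithm that computes the SVD of $S$ itself, but its running time grows with the size of $A$. The survey [Kannan 2010] identifies the small singular values, which have to be discarded, as the reason that the two-stage proof is more complicated.

Using a ridge shift in place of a spectral cutoff is a familiar idea; see [Cohen et al. 2017] for its role in low-rank approximation. In the present sampling model, [Chia et al. 2020] approximate $f(A^TA)$ by $S^T\bar f(WW^T)S$ when $f(0)=0$ and both $f$ and $\bar f(x)=f(x)/x$ are Lipschitz. For $f(x)=x/(x+\tau)$ this is our $VV^T$ without the truncation to $k$ terms. Their low-rank approximation is specified by a singular value threshold rather than by a rank. The shifted matrix $WW^T+\tau I$ also appears in the ridge regression algorithm of [Chepurko et al. 2022]. That paper obtains rank $k$ approximations with relative error by using projection-cost preserving sketches and leverage scores, in time that depends on $\|A\|_F/\sigma_k$. The estimator in Lemma 2 is the standard expansion of a trace as a sum over four-cycles.

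The contribution of this paper is Theorem 2 and its proof by contraction, which we have not seen elsewhere.
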